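# The Detection Boundary of Lag-Maximised Savings for Subset Multivariate Anomalies

Claude

*Autonomous unpublished manuscript*

**Abstract.** One event can disturb many data streams at different times. The MVCAPA method handles this by maximising a likelihood ratio over lags within each stream and comparing the resulting savings with a penalty. We determine how much power any penalty fixed in advance can deliver, for anomalies in the mean of independent Gaussian streams with known baseline. We first prove a finite sample lower bound for all scans that combine lag-maximised statistics monotonically. We then give a penalty, depending on window length, with which MVCAPA matches the bound up to logarithmic factors. Suppose that $p^{1-\xi+o(1)}$ of $p$ streams are affected, that the maximal lag is $p^{\omega}$ times the minimal anomaly length, and that the series has length $\exp(p^{o(1)})$. The two results then give an exact detection boundary with four phases. It is worse than the boundary for unrestricted tests precisely when $\xi<1/2-\omega/4$. When $\xi+\omega<1/2$, the best penalty needs $p^{\omega/2+o(1)}$ times the necessary signal energy, and does no better, to this order, than ignoring the lags.

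## 1 Introduction

We consider the detection of a collective anomaly that affects some of the components of a multivariate time series, each with its own lag. For aligned signals the limits of detection are well understood. Building on the sparse mixture theory of Ingster (1997) and Donoho and Jin (2004), sharp boundaries were found by Jeng, Cai and Li (2013) and Chan and Walther (2015). Minimax rates for aligned changepoints are given by Liu, Gao and Samworth (2021) and Pilliat, Carpentier and Verzelen (2023). In this setting it is enough to compute one statistic per component and window, combine across components, and scan over windows.

Fisch, Eckley and Fearnhead (2019) carry this recipe over to lagged anomalies. Their method, MVCAPA, maximises each component's likelihood ratio over its start and end lags. They have three penalty regimes for aligned anomalies, but extend only the sparse one to lags, because the moment generating function of the maximised statistic is intractable. This raises two questions. Can the penalties for dense and intermediate anomalies be extended? If so, would the method then be optimal?

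We show that the first answer is yes, if the penalty may depend on window length. The second is no, when anomalies are dense and lags are long.

The closest earlier lower bounds concern other ways of compressing the data. Chan and Walther (2015) compare pooling within and across sequences for aligned signals. Szabó, van der Vaart, Vuursteen and van Zanten (2023) quantify the loss from combining one real statistic per study, when the studies share a common signal and the combining function is regular. Here each component supplies one statistic for every window, and together these retain enough information for optimal detection. The loss arises from the way they are used, so a data processing argument cannot reveal it.

We instead adapt the bound of Kane (2014) on the sensitivity of a union of unate Boolean functions. We combine it with the geometric argument of Nazarov (2003) and the convex influences of De, Nadimpalli and Servedio (2022, 2023).

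There are three contributions. The first is a finite sample lower bound for every monotone scan of lag-maximised statistics. The second is a penalty that matches it up to logarithmic factors, without knowledge of the sparsity or strength of the anomaly. The third is the resulting detection boundary, which shows exactly when maximising over lags is suboptimal. All three concern changes in mean under independent Gaussian noise with known baseline.

Section 2 defines the model and the class of tests. Section 3 contains the finite sample results and Section 4 the boundary. Proofs are in the supplementary material that follows the references.

## 2 Model and Inference for a Lagged Collective Anomaly

### 2.1 Penalised Savings

We observe $\mathbf x^{(i)}=\boldsymbol\mu^{(i)}+\boldsymbol\eta^{(i)}\in\mathbb R^n$ for $1\le i\le p$, where the $\boldsymbol\eta^{(i)}$ are independent $N(0,I_n)$ vectors. For an interval $I\subset\{1,\dots,n\}$, write
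$$u_I=|I|^{-1/2}\mathbf 1_I,\qquad Z_I^{(i)}=\langle u_I,\mathbf x^{(i)}\rangle .$$
Given a minimal length $l\ge1$ and a maximal lag $w$, the intervals admissible for a window $(s,e)$ are
$$\mathcal I(s,e)=\{(s+d,\,e-f]:\ 0\le d,f\le w,\ \ e-s-d-f\ge l\}.$$
We assume throughout that $w\ge l$ and $n\ge w+l$, and put
$$W=\lfloor w/l\rfloor+1\ge2 .$$

Under the null law $\mathbb P_0$, all means vanish. The alternative $\mathcal M(k,\lambda)$ consists of the means for which there are a window $(s,e)$ and a set $\mathbf J$ of at least $k$ components such that
$$\boldsymbol\mu^{(i)}=\lambda_iu_{I_i},\qquad I_i\in\mathcal I(s,e),\qquad|\lambda_i|\ge\lambda\qquad(i\in\mathbf J),$$
and $\boldsymbol\mu^{(i)}=0$ otherwise. Thus each affected component has energy at least $\lambda^2$. The risk of a test with rejection region $F$ is
$$\operatorname{risk}(F)=\mathbb P_0(F)+\sup_{\boldsymbol\mu\in\mathcal M(k,\lambda)}\mathbb P_{\boldsymbol\mu}(F^c).$$

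For a change in mean, the lagged saving used by MVCAPA is
$$\mathcal S_i(s,e)=\max_{I\in\mathcal I(s,e)}\Big[(Z_I^{(i)})^2-\gamma\,\mathbb I\{I\ne(s,e]\}\Big],$$
where $\gamma$ is a charge for using a lag. With the savings in decreasing order and a penalty function $P$, the penalised saving is
$$\mathcal S(s,e)=\max_{1\le j\le p}\Big[\sum_{i=1}^j\mathcal S_{(i)}(s,e)-P(j)\Big].$$
MVCAPA maximises the total penalised saving over collections of disjoint windows. Resolving ties in favour of the empty collection, the number $\hat K$ of windows it returns is positive exactly when some $\mathcal S(s,e)$ is positive.

### 2.2 Profile Scans

The lower bound applies to a larger class. Fix a set $\mathcal U$ of at most $M$ unit vectors in $\mathbb R^n$, called templates. A *profile statistic* is a function
$$T(x)=\max_{u\in\mathcal U'}g_u(|\langle u,x\rangle|),$$
where $\emptyset\ne\mathcal U'\subset\mathcal U$ and each $g_u$ is non-decreasing. A *profile scan with $N$ rules* rejects on
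$$F=\bigcup_{m=1}^N\Big\{\big(T_{m,1}(\mathbf x^{(1)}),\dots,T_{m,p}(\mathbf x^{(p)})\big)\in\mathcal R_m\Big\}.\tag{1}$$
Here the $T_{m,i}$ are profile statistics. Each $\mathcal R_m\subset\mathbb R^p$ is an increasing Borel set, meaning that raising a coordinate never moves a point out of it.

The event that MVCAPA reports an anomaly has the form (1), with $M\le n^2$ and $N\le2n^2$. This is true for every $P$ and $\gamma$, even if they vary with the window. It remains true if the algorithm is run with other values of $w$ and $l$, or also fits point anomalies in mean. Scans of chi-squared sums, and of higher criticism over a fixed range of ranks of two-sided $p$-values, are further examples.

The rules must be chosen independently of the data under test. Calibration by simulation is therefore covered, but penalties estimated from the same data are not. Neither are costs for a change in variance.

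## 3 Finite Sample Results

### 3.1 A Lower Bound for Every Penalty

Let $Z\sim N(0,1)$, with density $\phi$ and upper tail $\bar\Phi$. The letters $A$, $C$ and $c$ denote positive absolute constants. Define
$$D_\lambda(t)=\mathbb P(|Z+\lambda|>t)-\mathbb P(|Z|>t),\qquad\tau_0=\sqrt{2\log W},\qquad\tau_1=\sqrt{2\log(pW)},$$
and the signal strength
$$\Gamma=\max_{\tau_0\le\tau\le\tau_1}\frac{kD_\lambda(\tau)}{\sqrt{pWe^{-\tau^2/2}}}.\tag{2}$$

To interpret (2), count the exceedances of $\tau$ among $W$ disjoint intervals in each component. The numerator is the expected increase in the count, and the denominator is roughly its null standard deviation. The restriction $\tau\ge\tau_0$ expresses the cost of maximising over lags: smaller exceedances are hidden by the largest noise value in the same component.

**Theorem 1.** *Let $1\le k\le p/4$ and $\lambda>0$. Every profile scan $F$ with $N$ rules and at most $M$ templates satisfies*
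$$\operatorname{risk}(F)\ge1-C\log^2(eMNp)\,\Gamma-e^{-k/4}.$$

The theorem concerns the actual false positive probability of the whole scan. It therefore cannot be evaded by replacing a Bonferroni correction with exact calibration.

### 3.2 Choosing a Matching Penalty

Take $\gamma=0$, fit collective anomalies only, and impose no maximal window length. Let $\psi\ge1$ and $b=4(\psi+\log p)$. For a given window, let $S^0$ have the null law of $\mathcal S_i(s,e)$, which depends on the window only through its length. For integers $1\le a\le b$, put
$$Y_a=(\min(S^0,b)-a)^+.$$

**Penalty Regime 3′:**
$$P(j)=\min_{1\le a\le b}\Big\{ja+p\,\mathbb EY_a+\sqrt{2pb\operatorname{Var}(Y_a)}+b^2\Big\}.$$

Like regime 3 of Fisch et al., this is based on thresholded savings. Truncation at $b$ removes the need for a moment generating function. Only two moments of each bounded variable $Y_a$ are required, and the results below use their exact values.

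**Proposition 1.** *Under penalty regime 3′, $\mathbb P_0(\hat K=0)\ge1-2n^2e^{-\psi}$.*

**Theorem 2.** *There is a constant $C$ such that, if $\psi\ge\max(\log n,C)$ and $\Gamma\ge C(\psi+\log p)^4$, then under penalty regime 3′*
$$\mathbb P_{\boldsymbol\mu}(\hat K\ge1)\ge1-e^{-\psi}\qquad\text{for all }\boldsymbol\mu\in\mathcal M(k,\lambda).$$

Taking $\psi$ to be a large multiple of $\log n$, we see that $\Gamma$ determines, up to powers of $\log(np)$, what MVCAPA can detect with its best penalty. We have not optimised these powers.

## 4 Results on Power

### 4.1 The Boundary

Let $p\to\infty$ with
$$k=p^{1-\xi+o(1)}\le p/4,\qquad W=p^{\omega+o(1)},\qquad\lambda^2=2\log(1+p^r),\qquad\log n=p^{o(1)},\tag{3}$$
where $0\le\xi<1$, $\omega>0$ and $r\in\mathbb R$ are fixed. The energy $\lambda^2$ is asymptotic to $2p^r$ if $r<0$, and to $2r\log p$ if $r>0$. A sequence of tests is *powerful* if its risk tends to 0, and *powerless* if its risk is at least $1-o(1)$.

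Put $\rho_B=(\sqrt{1+\omega}-\sqrt{1-\xi})^2$, and define $\rho$ and $\rho^*$ as follows. Some ranges are empty when $\omega$ is large.

| Range of $\xi$ | $\rho$ | $\rho^*$ |
|---|---|---|
| $\xi\le\frac12-\omega$ | $\xi+\omega-\frac12$ | $\xi+\frac{\omega-1}2$ |
| $\frac12-\omega<\xi\le\frac12-\frac\omega4$ | $\big(\sqrt\omega-\sqrt{1/2-\xi}\big)^2$ | $\xi+\frac{\omega-1}2$ |
| $\frac12-\frac\omega4<\xi\le\frac34-\frac\omega4$ | $\xi+\frac{\omega-1}2$ | $\xi+\frac{\omega-1}2$ |
| $\frac34-\frac\omega4<\xi$ | $\rho_B$ | $\rho_B$ |

**Theorem 3.** *Assume (3).*

1. *If $r<\rho$, every sequence of profile scans with $\log(MN)\le p^{o(1)}$ is powerless. This includes MVCAPA with any penalties fixed in advance.*
2. *If $r>\rho$, MVCAPA with penalty regime 3′ and $\psi=3\log n$ is powerful.*

Part 1 also limits consistency results. Suppose $r<\rho$ and the penalties give $\mathbb P_0(\hat K=0)\to1$ when only collective anomalies are fitted. Then $\hat K=0$ with probability tending to one along some sequence of signals containing one lagged anomaly.

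### 4.2 Comparison with Other Tests

Regime 2′ of Fisch et al. takes $\gamma=0$ and
$$P(j)=2(1+\epsilon)\{\psi+j\log(p(w+1))\},\qquad\epsilon,\psi>0.$$

**Proposition 2.** *Assume (3). If $r<\rho_B$, MVCAPA with regime 2′ is powerless.*

Since $\rho<\rho_B$ for $\xi<3/4-\omega/4$, regime 3′ strictly improves on regime 2′ throughout that range.

To measure what is still lost, consider a test that adds evidence over time. A *run* is a collection of $m$ consecutive disjoint intervals of equal length. For each run and each integer $1\le y\le\lceil\tau_1^2\rceil$, count the pairs $(i,I)$ with $I$ in the run and $(Z_I^{(i)})^2>y$. The *counting test* rejects if some count exceeds
$$pm\pi_y+\sqrt{2pm\pi_yz}+z,\qquad\pi_y=\mathbb P(Z^2>y),\quad z=5\log(np).$$

**Proposition 3.** *Assume (3). The counting test is powerful if $r>\rho^*$. Every test is powerless if $r<\rho^*$.*

This is the Ingster–Donoho–Jin boundary for $pW$ coordinates, and its proof follows their methods. We include it as a benchmark.

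Comparing the columns of the table shows that $\rho>\rho^*$ exactly when $\xi<1/2-\omega/4$. For example, let $k=\lfloor p/4\rfloor$ and $W\sim\sqrt p$. For any $0<\delta<1/4$, the counting test detects energy $p^{-\delta}$ per affected component, while MVCAPA is powerless with every penalty. If $(1-\omega)/2>\xi>1/2-\omega$, polynomially small energy is detectable, yet MVCAPA needs energy of order $\log p$.

In the first phase, fitting lags does not move the boundary at all.

**Proposition 4.** *Assume (3), $\xi+\omega<1/2$ and $r>\rho$. MVCAPA run without lags, with $P(j)=p+2\sqrt{p\psi}+2\psi$ and $\psi=3\log n$, is powerful against the lagged alternative $\mathcal M(k,\lambda)$.*

These gaps require lags much longer than the shortest anomalies. We claim no gap when $W$ is bounded.

## 5 Supplementary Material

We use Prékopa's theorem that marginals of log-concave functions are log-concave. We also use the Sudakov–Fernique comparison, Gaussian concentration for maxima, and the following two bounds for independent $X_i\in[0,b]$ (see Boucheron, Lugosi and Massart, 2013):
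$$\mathbb P\Big(\sum(X_i-\mathbb EX_i)>\sqrt{2t\textstyle\sum\operatorname{Var}X_i}+bt\Big)\le e^{-t},\tag{4}$$
$$\mathbb P\Big(\sum(X_i-\mathbb EX_i)\le-t\Big)\le\exp\Big(-\frac{t^2}{2\sum\mathbb EX_i^2}\Big).\tag{5}$$
We write $G_d$ for standard Gaussian measure in dimension $d$, with $G=G_n$ and $\eta\sim G$.

### 5.1 Proofs for Theorems and Propositions

#### 5.1.1 Proof of Theorem 1

Once all other components are fixed, a profile scan accepts when the remaining component lies in a symmetric polyhedron. We first bound the effect of a randomly lagged anomaly on the probability of such a polyhedron. We then bound how sensitive the scan can be to all components together. Four lemmata are needed.

**Lemma 1.** *$D_\lambda(t)$ is non-negative and increasing in $\lambda\ge0$. For $t>0$, the ratio $D_\lambda(t)/(t\phi(t))$ is non-decreasing in $t$, and $D_\lambda(t)/\mathbb P(|Z|<t)$ is non-increasing in $t$.*

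**Lemma 2.** *Let $B=-B$ be closed and convex, and let $u$ be a unit vector. There is a measure $\nu$ on $(0,\infty]$, of mass at most 1, such that for all $\lambda\ge0$*
$$G(B)=\int\mathbb P(|Z|<t)\,d\nu,\qquad G(B)-\mathbb P(\eta\pm\lambda u\in B)=\int D_\lambda(t)\,d\nu,$$
$$\mathbb E\big[(1-\langle u,\eta\rangle^2)\mathbf 1_B(\eta)\big]=\int2t\phi(t)\,d\nu.$$
*If $B\subset\{x:|\langle u,x\rangle|\le\tau\}$, then $\int D_\lambda\,d\nu\ge G(B)D_\lambda(\tau)$.*

Up to normalisation, the total convex influence of De et al. (2022) is
$$\Theta(B)=\mathbb E[(n-\|\eta\|^2)\mathbf 1_B(\eta)].$$

**Lemma 3.** *Let $B=\{x:|\langle u,x\rangle|\le t_u\text{ for all }u\in\mathcal U\}$ with $t_u\in[0,\infty]$, and let $\Lambda\ge\log(eMp)$. Then*
$$\Theta(B)\le3\Lambda\{1-G(B)+1/p\}\qquad\text{and}\qquad\Theta(B)\le36\Lambda\sqrt{G(B)}.$$

The first inequality comes from Nazarov's argument. De et al. (2023) prove $\Theta(B)=O(\log M)$, and Vijaykumar (2026) gives a related density bound. The second inequality handles polyhedra of small measure. Its proof uses normal cones at faces of codimension two, a device also used by Fang, Koike, Liu and Zhao (2023).

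**Lemma 4.** *Let $\mathbf x^{(1)},\dots,\mathbf x^{(p)}$ be independent with arbitrary laws, and let $F$ have the form (1). Let $v_i$ be the conditional probability of $F$ given all components except the $i$th. Then*
$$\sum_{i=1}^p\mathbb E\sqrt{v_i(1-v_i)}\le3\sqrt p\,\log(eNp).$$

The summands are generalised influences in the sense of Keller (2011). The proof follows Kane (2014) in adding the rules one at a time.

**Step 1: the prior.** For $1\le j\le W$, let $u_j$ be the normalised indicator of $((j-1)l,jl]$. These vectors are orthonormal, and the intervals all lie in $\mathcal I(0,Wl)$. Put
$$Q=\frac1W\sum_{j=1}^WN(\lambda u_j,I_n),\qquad Q_\theta=(1-\theta)G+\theta Q,\qquad\varepsilon=\frac{2k}p\le\frac12.$$
Under $Q_\varepsilon^{\otimes p}$, the number of affected components is binomial with mean $2k$. By the Chernoff bound, it is below $k$ with probability at most $e^{-k/4}$. Hence
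$$\operatorname{risk}(F)\ge1-\{Q_\varepsilon^{\otimes p}(F)-\mathbb P_0(F)\}-e^{-k/4}.\tag{6}$$

**Step 2: one component.** Let $\Lambda=\log(eMNp)$ and $H=\Gamma\sqrt p/k$. By (2),
$$D_\lambda(t)\le H\sqrt{We^{-t^2/2}}\qquad(\tau_0\le t\le\tau_1).$$
In particular, $D_\lambda(\tau_0)\le H$ and $D_\lambda(\tau_1)\le H/\sqrt p$.

Put $y(t)=2Wt\phi(t)$. Since $\tau_0>1$, we have $We^{-t^2/2}\le2y(t)$ and $\mathbb P(|Z|<t)\ge1/2$ for $t\ge\tau_0$. The two monotone ratios in Lemma 1 therefore give
$$D_\lambda(t)\le\begin{cases}2Hy(t),&t<\tau_0,\\ H\sqrt{2y(t)},&\tau_0\le t\le\tau_1,\\ 2H/\sqrt p,&t>\tau_1.\end{cases}\tag{7}$$

Take $B$ as in Lemma 3 and write $g=G(B)$. Let $\bar\nu$ be the average of the measures that Lemma 2 assigns to $u_1,\dots,u_W$. Complete these vectors to an orthonormal basis, and sum the third identity of Lemma 2 over that basis. Every term is non-negative, so $\int y\,d\bar\nu\le\Theta(B)$. The first identity gives $\bar\nu([\tau_0,\infty])\le2g$. Integrating (7), with Cauchy–Schwarz on the middle range, yields
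$$G(B)-Q(B)\le2H\Big\{\Theta(B)+\sqrt{g\,\Theta(B)}+p^{-1/2}\Big\}.$$

Bound the second term using the first inequality of Lemma 3. Bound the first term using the first inequality if $g\ge1/2$, and the second if $g<1/2$. This gives
$$G(B)-Q(B)\le C\Lambda H\Big\{\sqrt{g(1-g)}+p^{-1/2}\Big\}.\tag{8}$$

**Step 3: all components.** Fix every component except the $i$th. Each rule then rejects when $T_{m,i}$ lies in an increasing subset of $\mathbb R$. Hence the values of $\mathbf x^{(i)}$ for which the scan accepts form, up to a Lebesgue null set, a set $B_i$ as in Lemma 3. The product rule gives
$$\frac d{d\theta}Q_\theta^{\otimes p}(F)=\sum_{i=1}^p\mathbb E_\theta\big[G(B_i)-Q(B_i)\big].$$

Under $Q_\theta^{\otimes p}$, we have $v_i=1-Q_\theta(B_i)$. For $\theta\le1/2$ we also have $G\le2Q_\theta$, so
$$G(B_i)\{1-G(B_i)\}\le4v_i(1-v_i).$$
By (8) and Lemma 4, the derivative is at most $C\Lambda^2H\sqrt p$. Integrate over $[0,\varepsilon]$ and note that $\varepsilon H\sqrt p=2\Gamma$. The theorem now follows from (6). ∎

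#### 5.1.2 Proof of Proposition 1

With probability at least $1-pn^2e^{-b/2}\ge1-n^2e^{-\psi}$, every $(Z_I^{(i)})^2$ is at most $b$. By (4) with $t=b$, outside a further event of probability at most $n^2be^{-b}\le n^2e^{-\psi}$, we then have
$$\sum_{i=1}^p(\mathcal S_i(s,e)-a)^+\le p\,\mathbb EY_a+\sqrt{2pb\operatorname{Var}(Y_a)}+b^2$$
for all windows and all integers $1\le a\le b$. The sum of any $j$ savings is at most $ja$ plus the left side. Hence no penalised saving is positive. ∎

#### 5.1.3 Proof of Theorem 2

We need a tail bound of a familiar type for scan statistics.

**Lemma 5.** *Let $y\ge1$. For any family of intervals with lengths in $[L,2L)$ and left endpoints in a range of length $R$,*
$$\mathbb P\big(\max_I\langle u_I,\eta\rangle^2>y\big)\le C(1+R/L)\,y^2e^{-y/2}.$$
*Moreover, there is $A\ge1$ such that $\mathbb P(S^0>y)\le AWy^2e^{-y/2}$ for every window.*

Work in the true window and write $\mathcal S_i$ for its savings. Let $\tau$ attain the maximum in (2), and put
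$$\sigma^2=pWe^{-\tau^2/2}\in[1,p],\qquad a=\lceil\tau^2+2\log(2Ab^2)\rceil.$$
Since $W\le n$ and $\psi\ge\log n$, we have $\tau^2\le b/2$. Hence $a+1\le b$ once $\psi$ exceeds a constant. Lemma 5 gives
$$\mathbb P(S^0>a)\le\frac{\sigma^2}{2p}\le\frac12.\tag{9}$$

Let $X_i=(\min(\mathcal S_i,b)-a)^+$, and let
$$\Delta=\sum_i\mathbb EX_i-p\,\mathbb EY_a=\sum_{i\in\mathbf J}\int_a^b\{\mathbb P(\mathcal S_i>y)-\mathbb P(S^0>y)\}\,dy.$$
The set $\{\mathcal S_i\le y\}$ is symmetric, convex and contained in $\{|Z^{(i)}_{I_i}|\le\sqrt y\}$. By Lemma 2, every integrand is non-negative. For $y\in[a,a+1]$, Lemmata 1 and 2 together with (9) show that it is at least
$$\tfrac12D_\lambda(\sqrt y)\ge\tfrac12e^{-(y-\tau^2)/2}D_\lambda(\tau)\ge\frac{D_\lambda(\tau)}{4eAb^2}.$$
Consequently $\Delta\ge\Gamma\sigma/(4eAb^2)$. This is at least $16b^2\sigma$ if the constant in the theorem is large enough.

By (9),
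$$\sqrt{2pb\operatorname{Var}(Y_a)}+b^2\le2b^2\sigma<\frac\Delta2,\qquad\sum_i\mathbb EX_i^2\le\frac{b^2\sigma^2}2+b\Delta\le\frac{\Delta^2}{8b}.$$
Apply (5) with $t=\Delta/2$. With probability at least $1-e^{-b}$,
$$\sum_i(\mathcal S_i-a)^+\ge\sum_iX_i>p\,\mathbb EY_a+\sqrt{2pb\operatorname{Var}(Y_a)}+b^2.$$
On this event, let $j\ge1$ be the number of savings above $a$. Their sum exceeds $P(j)$, so $\hat K\ge1$. ∎

#### 5.1.4 Proof of Theorem 3

**Lemma 6.** *Suppose $\lambda^2\sim2\log(1+p^r)$, $\tau\ge1$ and $\tau^2=(2q+o(1))\log p$ with $q\ge0$. Then $D_\lambda(\tau)=p^{d(r,q)+o(1)}$, where*
$$d(r,q)=\begin{cases}r-q,&r\le0,\\-\{(\sqrt q-\sqrt r)^+\}^2,&r>0.\end{cases}$$

The lemma holds along every subsequence, so its error term is uniform for bounded $q$. Hence $\Gamma=p^{E(r)+o(1)}$, where
$$E(r)=\max_{\omega\le q\le1+\omega}\Big\{1-\xi+d(r,q)-\frac{1+\omega-q}2\Big\}.\tag{10}$$
The expression in braces increases in $q$ up to $4r^+$ and decreases afterwards. Therefore
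$$E(r)=\begin{cases}\frac12-\xi-\omega+r,&r\le0,\\[2pt] \frac12-\xi-(\sqrt\omega-\sqrt r)^2,&0\le r\le\frac\omega4,\\[2pt] \frac{1-\omega}2-\xi+r,&\frac\omega4\le r\le\frac{1+\omega}4,\\[2pt] 1-\xi-\{(\sqrt{1+\omega}-\sqrt r)^+\}^2,&r\ge\frac{1+\omega}4.\end{cases}$$
This function is continuous and strictly increasing up to $r=1+\omega$, after which it equals $1-\xi>0$. Its unique zero is $\rho$.

If $r<\rho$, then $\Gamma$ is polynomially small and $k\to\infty$, so Theorem 1 gives part 1. If $r>\rho$, then $\Gamma$ is polynomially large. Since $n\ge W\to\infty$ and $\psi=p^{o(1)}$, Proposition 1 and Theorem 2 give part 2. ∎

#### 5.1.5 Proof of Proposition 2

Write $P(j)=\alpha+j\beta$, where $\alpha>0$ and $\beta\ge\tau_1^2$. The method rejects exactly when $\sum_i(\mathcal S_i(s,e)-\beta)^+>\alpha$ for some window.

Add $\lambda u_{I_0}$ to $k$ components of pure noise, where $|I_0|=l$. This changes $Z_I^{(i)}$ only if component $i$ is affected and $I$ meets $I_0$, and then by at most $\lambda$. The decision is unchanged unless one of these noise values, with $|I|\ge l$, exceeds $\tau_1-\lambda$ in modulus. Apply Lemma 5 with $L=2^jl$ and $R=3L$, and sum over $j$. The probability of such an exceedance is at most
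$$Ck\log(en)\,\tau_1^4e^{-(\tau_1-\lambda)^2/2}=p^{1-\xi-(\sqrt{1+\omega}-\sqrt{r^+})^2+o(1)}.$$
This tends to zero because $r^+<\rho_B$. ∎

#### 5.1.6 Proof of Proposition 3

**Lemma 7.** *Let $0<\delta<1/2$ and $\boldsymbol\mu\in\mathcal M(k,\lambda)$. There is a run of at most $2W$ intervals, of common length at least $l$, with the following property. At least $c\delta^2k/\log(eW)$ components satisfy $|\langle u_I,\boldsymbol\mu^{(i)}\rangle|\ge(1-2\delta)\lambda$ for some $I$ in the run.*

**Upper bound.** There are at most $n^3$ runs, and each count is binomial under $\mathbb P_0$. By (4), the false positive probability is at most $n^3\lceil\tau_1^2\rceil e^{-z}$, which tends to zero.

Under the alternative, take the run from Lemma 7 with $\delta=1/\log p$. For $q\in[0,1+\omega]$, choose an allowed $y=(2q+o(1))\log p$. The count has mean $pm\pi_y+\Delta$ and variance at most its mean. By Lemmata 1 and 6,
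$$pm\pi_y\le p^{1+\omega-q+o(1)},\qquad\Delta\ge p^{1-\xi+d(r,q)+o(1)}.$$
Chebyshev's inequality shows that the test is powerful if the maximum in (10), taken instead over $0\le q\le1+\omega$, is positive. This maximum equals $(1-\omega)/2-\xi+r$ for $r\le(1+\omega)/4$, and $E(r)$ otherwise. Its unique zero is $\rho^*$.

**Lower bound.** Use the prior of Section 5.1.1, with an independent uniform sign for each anomaly. The likelihood ratio of one component is $1+X$, where
$$X=\frac\varepsilon W\sum_{j=1}^Wf(Z_j),\qquad f(z)=e^{-\lambda^2/2}\cosh(\lambda z)-1,$$
and the $Z_j$ are independent standard normals. Squared Hellinger distance is subadditive over products, and $(\sqrt{1+X}-1)^2\le\min(X^2,|X|)$. By the argument for (6), it suffices to show that $p\,\mathbb E\min(X^2,|X|)\to0$.

If $r<\xi+(\omega-1)/2$, this follows from
$$p\,\mathbb EX^2=\frac{p\varepsilon^2}W\{\cosh(\lambda^2)-1\}=p^{1-2\xi-\omega+2r+o(1)}.$$

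Otherwise $r<\rho^*$ forces $(1+\omega)/4<r<\rho_B$, so that $\lambda<\tau_1<2\lambda$ for large $p$. Then
$$\mathbb E[f(Z)^2;|Z|\le\tau_1]\le1+e^{\lambda^2}\bar\Phi(2\lambda-\tau_1)\le2pWe^{-(\tau_1-\lambda)^2},$$
$$\mathbb E[|f(Z)|;|Z|>\tau_1]\le2e^{-(\tau_1-\lambda)^2/2}.$$
Split $f$ at $|z|=\tau_1$ and centre both pieces, so that $X=X_1+X_2$. Since $\min(X^2,|X|)\le4X_1^2+2|X_2|$, we obtain
$$p\,\mathbb E\min(X^2,|X|)\le8\kappa^2+8\kappa,\qquad\kappa=2ke^{-(\tau_1-\lambda)^2/2}.$$
Finally, $\kappa\to0$ because $r<\rho_B$. ∎

#### 5.1.7 Proof of Proposition 4

The penalty is regime 1 of Fisch et al. Their Proposition 1 bounds the false positive probability by $Cn^2e^{-\psi}$, which tends to zero.

Apply Lemma 7 with $\delta=1/4$. Some interval $I$ of the run serves at least $ck/\{W\log(eW)\}$ components. The statistic $\sum_i(Z_I^{(i)})^2$ is then non-central $\chi_p^2$, with non-centrality
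$$\Delta\ge p^{1-\xi-\omega+\min(r,0)+o(1)}.$$
As $\min(r,0)>\xi+\omega-1/2$, the limiting exponent exceeds $1/2$. The statistic has mean $p+\Delta$ and variance $2p+4\Delta$. By Chebyshev's inequality, it exceeds the penalty with probability tending to one. ∎

### 5.2 Proofs for Lemmata

#### 5.2.1 Proof of Lemma 1

Differentiating in $\lambda$ gives
$$D_\lambda(t)=\int_0^\lambda\{\phi(t-y)-\phi(t+y)\}\,dy=2\phi(t)\int_0^\lambda\sinh(ty)e^{-y^2/2}\,dy.\tag{11}$$
The integrand is non-negative and $\sinh(ty)/t$ increases with $t$. This proves all claims but the last. For that one, note that
$$1-\frac{D_\lambda(t)}{\mathbb P(|Z|<t)}=e^{-\lambda^2/2}\,\mathbb E\big[\cosh(\lambda Z)\,\big|\,|Z|<t\big],$$
and the right side is non-decreasing in $t$. ∎

#### 5.2.2 Proof of Lemma 2

Let $h(z)=G_{n-1}\{y\perp u:y+zu\in B\}$. This function is even, at most 1, and log-concave by Prékopa's theorem. It is therefore non-increasing on $[0,\infty)$. So there is a measure $\nu$ of mass at most 1 with $h(z)=\nu((|z|,\infty])$ for almost every $z$.

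Integrate $h$ against $\phi(z)$, $\phi(z\mp\lambda)$ and $(1-z^2)\phi(z)$. Fubini's theorem and $\int_{-t}^t(1-z^2)\phi(z)\,dz=2t\phi(t)$ give the three identities.

If $B$ lies in the stated slab, then $\nu$ is supported on $(0,\tau]$. There Lemma 1 gives $D_\lambda(t)\ge\mathbb P(|Z|<t)D_\lambda(\tau)$, and integrating proves the final claim. ∎

#### 5.2.3 Proof of Lemma 3

If some $t_u=0$, then $\Theta(B)=0$. Otherwise $B$ contains the origin in its interior and has at most $2M$ facets.

Consider any polyhedron $V\subset\mathbb R^d$ with non-empty interior. Write its facets as $h_ja_j+V_j$, where $a_j$ is the outer unit normal, $h_j\in\mathbb R$ and $V_j\subset a_j^\perp$. A change of variables, followed by the divergence theorem for the field $xe^{-\|x\|^2/2}$, gives
$$\frac d{dt}G_d(tV)=\frac1t\int_{tV}(d-\|x\|^2)\,dG_d=\sum_jh_j\phi(th_j)\,G_{d-1}(tV_j).\tag{12}$$
Here $G_0$ gives a point mass one. Put $f(t)=G(tB)$. For $B$ all the $h_j$ are positive, and
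$$\Theta(B)=f'(1)=\sum_jh_j\phi(h_j)G_{n-1}(B_j).$$

**First inequality.** Consider the points outside $B$ whose nearest point in $B$ is in the relative interior of facet $j$. They have measure $\bar\Phi(h_j)G_{n-1}(B_j)$. These sets are disjoint, so their measures sum to at most $1-G(B)$.

Since $h\phi(h)\le(1+h^2)\bar\Phi(h)$, the facets with $h_j^2\le2\Lambda$ contribute at most $3\Lambda\{1-G(B)\}$. The others contribute at most $2M\sqrt{2\Lambda}\,\phi(\sqrt{2\Lambda})\le\Lambda/p$.

**Second inequality.** We bound $f''$ from above and then use $f\ge0$.

A face of codimension two lies in exactly two facets, say $j$ and $j'$, whose normals make an angle $\vartheta\in(0,\pi)$. Write the face as $z+B_{jj'}$, where $z$ lies in the span of $a_j$ and $a_{j'}$, and $B_{jj'}$ is orthogonal to this span. Put $R=\|z\|$, so that
$$R^2=\frac{h_j^2+h_{j'}^2-2h_jh_{j'}\cos\vartheta}{\sin^2\vartheta},$$
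and let
$$\sigma_{jj'}=\frac{e^{-R^2/2}}{2\pi}\,G_{n-2}(B_{jj'}).$$

Within $a_j^\perp$, the corresponding facet of $B_j$ has signed distance $(h_{j'}-h_j\cos\vartheta)/\sin\vartheta$ from the origin. Differentiate (12) again, applying (12) to each $B_j$. The terms from differentiating $\phi(th_j)$ are negative, so
$$f''(1)\le\sum_{\{j,j'\}}\frac{2h_jh_{j'}-(h_j^2+h_{j'}^2)\cos\vartheta}{\sin\vartheta}\,\sigma_{jj'}\le\sum_{\{j,j'\}}R^2\sin\vartheta\;\sigma_{jj'}.\tag{13}$$
The sums run over faces of codimension two. The last step holds because the two coefficients differ by $(h_j-h_{j'})^2(1+\cos\vartheta)/\sin\vartheta\ge0$.

Let $R_0^2=4\Lambda$. The points whose nearest point in $B$ is in the relative interior of a given such face have measure
$$G_{n-2}(B_{jj'})\,G_2\big(z+\operatorname{cone}(a_j,a_{j'})\big).$$
Suppose $R\le R_0$. The sector of this cone of radius $1/R_0$ has area $\vartheta/(2R_0^2)$, and $\|z+y\|^2\le R^2+3$ for $y$ in the sector. Since $2e^{3/2}<9$, the displayed measure is at least $\vartheta\sigma_{jj'}/(9R_0^2)$. These regions are disjoint, so faces with $R\le R_0$ contribute at most $9R_0^4$ to (13).

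There are at most $2M^2$ other faces. Together they contribute at most $M^2R_0^2e^{-R_0^2/2}\le R_0^2$. Thus $f''(1)\le10R_0^4$.

Applying this bound to $tB$ gives $t^2f''(t)\le10R_0^4$, so $f''\le40R_0^4$ on $[1/2,1]$. For $0<\delta\le1/2$, Taylor's theorem yields
$$0\le f(1-\delta)\le f(1)-\delta f'(1)+20R_0^4\delta^2.$$
Taking $\delta=\sqrt{f(1)}/(4R_0^2)$ gives $f'(1)\le9R_0^2\sqrt{f(1)}=36\Lambda\sqrt{G(B)}$. ∎

#### 5.2.4 Proof of Lemma 4

Define
$$\Psi(v)=\min\big\{\sqrt{v(1-v)},\ \sqrt p\,v(1-v)\big\},\qquad0\le v\le1.$$
This function is concave, symmetric about $1/2$, and zero at both endpoints. For $v\le1/2$, concavity gives $0\le\Psi'(v)\le\Psi(v)/v\le\min(\sqrt p,v^{-1/2})$ almost everywhere. Hence
$$|\Psi'|\le\sqrt p,\qquad\int_0^1\Psi'=0,\qquad\int_0^1(\Psi')^2\le2\log(ep).\tag{14}$$
Also $\sqrt{v(1-v)}\le\Psi(v)+1/(4\sqrt p)$, because $x-\sqrt p\,x^2\le1/(4\sqrt p)$ for all $x$.

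Let $U_{m,i}$ be the upper-tail $p$-value of $T_{m,i}(\mathbf x^{(i)})$ under its own law, with ties broken by an auxiliary uniform variable attached to component $i$. For each $m$, the variables $U_{m,1},\dots,U_{m,p}$ are independent and uniform on $[0,1]$.

Let $F_m$ be the union of the first $m$ events in (1), with $F_0=\emptyset$. Condition on all components except the $i$th, and let $y_m$ be the conditional probability of $F_m$. Because $\mathcal R_m$ is increasing, the $m$th event coincides almost surely with $\{U_{m,i}\le c_m\}$, where $c_m\le y_m$ is its conditional probability.

So $F_m\setminus F_{m-1}$ has conditional probability $y_m-y_{m-1}$ and is contained in $\{U_{m,i}\le y_m\}$. As $\Psi'$ is non-increasing, the integral of $\Psi'(U_{m,i})$ over such a set is smallest for the set $\{y_{m-1}<U_{m,i}\le y_m\}$. Therefore
$$\mathbb E\big[\mathbf 1_{F_m\setminus F_{m-1}}\Psi'(U_{m,i})\,\big|\,\mathbf x^{(j)},\,j\ne i\big]\ge\Psi(y_m)-\Psi(y_{m-1}).$$

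Sum over $m$ and $i$, noting that $y_0=0$ and $y_N=v_i$. With $V_m=\sum_i\Psi'(U_{m,i})$,
$$\sum_i\mathbb E\Psi(v_i)\le\sum_m\mathbb E[\mathbf 1_{F_m\setminus F_{m-1}}V_m]\le\mathbb E\max(0,V_1,\dots,V_N).$$
By (14) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{V_m/\sqrt p}\le(ep)^2$. Jensen's inequality then bounds the expected maximum by $\sqrt p\log(1+Ne^2p^2)$. Adding $\sqrt p/4$ gives at most $3\sqrt p\log(eNp)$. ∎

#### 5.2.5 Proof of Lemma 5

Group the intervals $(s,t]$ by placing their endpoint pairs in squares of side $h=L/y$. At most $(R/h+1)(L/h+3)\le4(1+R/L)y^2$ squares are needed. For two intervals $I=(s,t]$ and $I'=(s',t']$ of the family,
$$\|u_I-u_{I'}\|^2=2-\frac{2|I\cap I'|}{\sqrt{|I||I'|}}\le\frac2L\big(|s-s'|+|t-t'|\big).$$

Compare, by Sudakov–Fernique, with $\sqrt{2/L}$ times the sum of two independent Brownian motions on $[0,h]$. The expected maximum of $\langle u_I,\eta\rangle$ within a square is then at most $4/\sqrt{\pi y}\le3/\sqrt y$. For $y\ge3$, Gaussian concentration bounds the probability that this maximum exceeds $\sqrt y$ by $e^{3-y/2}$. The same bound is trivial for $y<3$. A union bound over squares and signs proves the first claim.

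For the second claim, take $L=2^jl$ and $R=w$. The lengths in $\mathcal I(s,e)$ are at least $l$ and differ by at most $2w$. So at most $2+\log_2(1+2W)$ values of $j$ occur, and the sum of $1+w/L$ over them is at most $6W$. ∎

#### 5.2.6 Proof of Lemma 6

If $r\le0$, then $\lambda$ is bounded. Use $\tau y\le\sinh(\tau y)\le\tau ye^{\tau\lambda}$ in (11). Since $\tau=O(\sqrt{\log p})$, this gives $D_\lambda(\tau)=\lambda^2\phi(\tau)p^{o(1)}=p^{r-q+o(1)}$.

If $r>0$, then $\lambda\to\infty$. The first integrand in (11) is at most $\phi(\tau-y)$, and is at least half of this for $y\ge1$. For the lower bound, integrate over a unit subinterval of $[1,\lambda]$ nearest to $\tau$. We obtain
$$\tfrac12\phi\big((\tau-\lambda)^++1\big)\le D_\lambda(\tau)\le\bar\Phi(\tau-\lambda).$$
Both sides equal $p^{d(r,q)+o(1)}$. ∎

#### 5.2.7 Proof of Lemma 7

The lengths of the true intervals lie within a factor $1+2W$ of one another. Divide them into at most $C\delta^{-1}\log(eW)$ classes, within each of which the ratio is at most $1+\delta$. Keep the class containing the most components, and let $L$ be its smallest length.

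Write $s_i$ for the left endpoint of $I_i$. Cut $[0,L)$ into $\lceil1/\delta\rceil$ equal pieces, and keep the components whose residues $s_i\bmod L$ fall in the most frequent piece. At least $c\delta^2k/\log(eW)$ components remain.

Let $t$ be their smallest residue, and put $s_i'=L\lfloor s_i/L\rfloor+t$. Then $s_i'\ge0$ and $0\le s_i-s_i'\le\delta L$. The interval $I_i'=(s_i',s_i'+L]$ therefore lies in $(0,n]$ and shares at least $(1-\delta)L$ points with $I_i$. Hence
$$\langle u_{I_i'},u_{I_i}\rangle\ge\frac{1-\delta}{\sqrt{1+\delta}}\ge1-2\delta.$$
Since the $s_i$ lie in a range of length $w$, all the $I_i'$ belong to one run of at most $w/L+2\le2W$ intervals. ∎
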